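# On the Optimal Complexity of Stochastic Central Finite-Difference Methods under Lipschitz Hessians and Relative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex stochastic optimization from function values, under the assumptions of Bollapragada and Karamanli. The sample functions have $L_f$-Lipschitz gradients and $M$-Lipschitz Hessians, and the gradient variance is at most $\beta_1\|\nabla F\|^2+\beta_2$. Their method reaches $\|\nabla F\|^2\le\epsilon$ in $\mathcal O(\epsilon^{-1})$ iterations and $\mathcal O(d\epsilon^{-2})$ evaluations. We give a central finite-difference method that needs $\mathcal O(\epsilon^{-7/8})$ iterations. For $\beta_2>0$, small $\epsilon$ and initial gap $\Delta$, it uses
$$\mathcal O\Big(d\,\Delta\sqrt{\beta_2}\,\min\big\{L_f,\ ((1+\beta_1)\beta_2)^{1/4}\sqrt M\big\}\,\epsilon^{-3/2}\Big)$$
evaluations. Existing variance-reduced methods have $L_f$ in place of the minimum. We also prove that this bound is optimal up to an absolute constant once $d\gtrsim\epsilon^{-1/2}\log(1/\epsilon)$, even among methods that reuse samples without restriction.

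## 1 Introduction

The problem of interest is
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\zeta[f(x,\zeta)],$$
where $F$ may be nonconvex and only values $f(x,\zeta)$ can be observed. A realization of $\zeta$ may be used at several points, which is the common random number setting. For a sample set $S$ and a radius $\nu>0$, the central finite-difference estimator is
$$g_S(x):=\frac1{|S|}\sum_{\zeta\in S}\sum_{j=1}^d\frac{f(x+\nu e_j,\zeta)-f(x-\nu e_j,\zeta)}{2\nu}\,e_j. \tag{1}$$

Bollapragada and Karamanli [1] combine such estimators with gradient descent and adaptive sample sizes. Put
$$\beta:=1+\beta_1,\qquad \sigma^2:=\beta_2+\beta\epsilon,\qquad L_*:=\min\{L_f,\ \beta^{1/4}\sqrt{M\sigma}\}. \tag{2}$$
Their main result [1, Theorem 2] gives $\|\nabla F\|^2\le\epsilon$ with probability $1-p$ after $\mathcal O(\Delta L_F\epsilon^{-1}p^{-1})$ iterations and $\mathcal O(d\Delta L_F\sigma^2\epsilon^{-2}p^{-1})$ evaluations. Here $L_F$ is the Lipschitz constant of $\nabla F$. The Lipschitz Hessians serve there only to bound the bias of (1).

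We show that the same assumptions allow acceleration and a stronger form of variance reduction. For constant $p$, our bounds are
$$K_\epsilon=\mathcal O\Big(\frac{\Delta L_F^{1/2}M^{1/4}}{\epsilon^{7/8}}\Big),\qquad W_\epsilon=\mathcal O\Big(d\Big[\frac{\Delta L_*\sigma}{\epsilon^{3/2}}+\frac{\sigma^2}{\epsilon}+\frac{\beta\Delta L_F^{1/2}M^{1/4}}{\epsilon^{7/8}}\Big]\Big) \tag{3}$$
on the numbers of iterations and evaluations. The dependence on $p$ is polylogarithmic. We then prove the lower bound $\Omega(d\Delta L_*\sigma\epsilon^{-3/2})$. The leading term of (3) is therefore sharp in every parameter, including the factor $\beta^{1/4}$ through which relative noise multiplies the cost of absolute noise.

Section 2 states the assumptions and the method. Section 3 contains the convergence, complexity and optimality results, and Section 4 lists what remains open. The hard instance is analyzed in the appendix.

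### 1.1 Literature Review

All rates below refer to the criterion $\|\nabla F\|^2\le\epsilon$.

**Upper bounds.** The rate $\mathcal O(d\epsilon^{-2})$ is due to Ghadimi and Lan [2]. Recursive estimators [3, 4] reduce it to $\mathcal O(d\epsilon^{-3/2})$ when the samples are smooth and $\beta_1=0$ [4, 5], with leading coefficient $\Delta L_f\sqrt{\beta_2}$. Thus the exponent $3/2$ is not new. Arjevani et al. [6] obtain it from Hessian-vector products, with a bound on the Hessian noise in place of $L_f$. For finite sums with Lipschitz sample Hessians and access to full Hessians, the optimal rate is known [7, 8]. It is analogous to the case $\beta_1=0$ of our second branch of $L_*$.

With exact gradients, Lipschitz Hessians give the rate $\epsilon^{-7/8}$ [9]. Patitucci et al. [10] obtain $\mathcal O(\epsilon^{-7/8}+\beta_2\epsilon^{-7/4})$ stochastic gradients for $\beta_1=0$, building on the online-to-nonconvex conversion [11].

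Our bounded momentum steps, look-ahead points and block averages come from [10, 11]. Our estimator nests the recursion of [3, 4], as in [12], and the final selection step follows [2]. The new ingredients are Lemma 1, which adapts the argument behind Landau's inequality between derivatives to relative noise, and an analysis that absorbs this noise into the energy dissipated by the momentum.

**Lower bounds.** The chain technique goes back to [13, 14]. Chen et al. [15] prove $\widetilde\Omega(\epsilon^{-3/2})$ for derivative oracles with reusable samples that have Lipschitz gradients and Hessians. That bound has no factor $d$. Products of dimension and accuracy costs were recently obtained for Lipschitz-continuous samples, on a ball in [16] and globally by Xia and Yuan [17], whose rate is $\Omega(d\epsilon^{-2})$.

The closest construction to ours is [17]. It also has chain variables, a shared workspace with a moving center, and an information cost for each stage. In our instance the centers are the Lanczos vectors of one Gaussian matrix, whose law is classical [18], and the noise is a single random quadratic with a wide cutoff. This keeps the third derivatives small and produces the factor $\beta^{1/4}$. To our knowledge, neither (3) nor the matching lower bound was known.

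### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms. For a random vector depending on $\zeta$, let $|X|_2:=(\mathbb E_\zeta\|X\|^2)^{1/2}$. We abbreviate
$$G(x):=\|\nabla F(x)\|,\qquad N(x):=\nabla f(x,\zeta)-\nabla F(x).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. Section 3.3 and the appendix use their own local symbols.

## 2 Preliminaries

The first two assumptions are those of [1].

**Assumption 1.** For every $\zeta$, the function $f(\cdot,\zeta)$ is twice continuously differentiable, with $L_f$-Lipschitz gradient and $M$-Lipschitz Hessian. The gradient $\nabla F=\mathbb E_\zeta\nabla f(\cdot,\zeta)$ is $L_F$-Lipschitz, where $L_F\le L_f$. Moreover, $F(x_0)-\inf F\le\Delta$.

**Assumption 2.** For all $x$, $\ |N(x)|_2^2\le\beta_1G(x)^2+\beta_2$.

**Assumption 3.** The samples $\zeta_1,\zeta_2,\dots$ are independent copies of $\zeta$. One evaluation returns $f(x,\zeta_i)$ for a point $x$ and an index $i$ chosen by the method. The method has no other access to the samples.

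For the upper bounds we take
$$\epsilon\le\epsilon_0:=\min\{(\Delta^2M)^{2/3},\ L_F^4/M^2,\ L_f^4/(\beta M)^2\}.$$

It is convenient to normalize the problem. Let $\eta:=\sqrt\epsilon/400$ and $\rho:=\sqrt{\eta/M}$, and replace $f(x,\zeta)$ by $f(x_0+\rho x,\zeta)/(\eta\rho)$. This divides gradients by $\eta$, makes the Hessians 1-Lipschitz and moves $x_0$ to the origin. The constants $\Delta,L_F,L_f$ become
$$D:=\Delta\sqrt M\,\eta^{-3/2}\ge1,\qquad \kappa:=\frac{L_F}{\sqrt{M\eta}}\ge1,\qquad \kappa_f:=\frac{L_f}{\sqrt{M\eta}}\ge\sqrt\beta .$$
Define
$$n:=\beta+\beta_2/\eta^2,\qquad \ell:=\min\{\kappa_f,(\beta n)^{1/4}\},\qquad r:=\sqrt n/\ell .$$
Then $\sqrt\beta\le\ell\le\sqrt n$ and $1\le r\le\sqrt{n/\beta}$. Assumption 2 gives
$$|N(x)|_2\le\sqrt n+\sqrt\beta\,G(x). \tag{4}$$

The parameters of the method are
$$\theta:=\tfrac1{32},\qquad T:=\lceil\sqrt\kappa\,\rceil,\qquad \delta:=1/T,\qquad R:=\lceil r\rceil,\qquad \nu:=\big(3/(R\sqrt d)\big)^{1/2}.$$
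Taylor's theorem shows, for every $x$ and $\zeta$, that
$$\|g_{\{\zeta\}}(x)-\nabla f(x,\zeta)\|\le\frac{\sqrt d\,\nu^2}6=\frac1{2R}. \tag{5}$$
Let $\Pi$ be the projection onto the ball of radius $\delta$ about the origin, and let $I_k:=\{(k-1)T+1,\dots,kT\}$. Every set $S$ below consists of fresh samples.

**Algorithm 1.** Set $x_0=v_0=0$. For $k=1,\dots,K$:

1. For $t\in I_k$, put $y_t=x_{t-1}+v_{t-1}/2$ and
$$g_t=\begin{cases}g_S(y_t),&|S|=\lceil\theta^{-2}(\beta+n/T)\rceil,&\text{if }k=1,\\ m_{k-1}+g_S(y_t)-g_S(a_{k-1}),&|S|=\lceil\theta^{-2}(\beta+\ell^2/T)\rceil,&\text{if }k>1.\end{cases}$$
Then set $v_t=\Pi(v_{t-1}-\delta^2g_t)$ and $x_t=x_{t-1}+v_t$.

2. Put $a_k=\delta\sum_{t\in I_k}y_t$ and
$$m_k=\begin{cases}g_S(a_k),&|S|=\lceil\theta^{-2}n\rceil,&\text{if }R\text{ divides }k-1,\\ m_{k-1}+g_S(a_k)-g_S(a_{k-1}),&|S|=\lceil\theta^{-2}n/r\rceil,&\text{otherwise.}\end{cases}$$

Return one of $a_1,\dots,a_K$, chosen uniformly at random.

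Since $\|v_t\|\le\delta$, we have $\|y_t-y_s\|\le(|t-s|+1)\delta$. With $a_0:=0$, it follows for $t\in I_k$ that
$$\|y_t-a_k\|\le1,\qquad\|y_t-a_{k-1}\|\le2,\qquad\|a_k-a_{k-1}\|\le2. \tag{6}$$
The iterates lie in a deterministic bounded set, so all expectations below are finite.

## 3 Theoretical Results

### 3.1 Convergence Results

This subsection concerns the normalized problem. The first lemma shows that noise which is bounded and has a Lipschitz derivative must vary slowly, however large $\kappa_f$ is.

**Lemma 1.** There is $\gamma\in[0,\sqrt\beta\,]$ with $\gamma\sqrt{r/n}\le1/r$ such that, whenever $\|x-y\|\le2$,
$$|N(y)-N(x)|_2\le10\ell+\gamma\,(G(x)+G(y)).$$

*Proof.* If $\ell=\kappa_f$, take $\gamma=0$ and use the Lipschitz continuity of the sample gradients.

Otherwise $r=(n/\beta)^{1/4}$ and $\sqrt\beta\,r=\ell$. Take $\gamma=\sqrt\beta$, so that $\gamma\sqrt{r/n}=r^{-3/2}\le1/r$. Put $z=x+r(y-x)$ and
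$$X=\nabla f(z,\zeta)-\nabla f(x,\zeta)-r\big(\nabla f(y,\zeta)-\nabla f(x,\zeta)\big).$$
The linear terms of the Taylor expansions at $x$ cancel. Hence $\|X\|\le\frac12(r^2+r)\|y-x\|^2\le4r^2$. Taking the mean of $X$ yields
$$G(z)\le(r-1)G(x)+rG(y)+4r^2.$$
Centering $X$ yields $r(N(y)-N(x))=N(z)-N(x)-(X-\mathbb EX)$. By (4),
$$r\,|N(y)-N(x)|_2\le2\sqrt n+\sqrt\beta\,r\,(G(x)+G(y))+8\sqrt\beta\,r^2 .$$
Division by $r$ finishes the proof. ∎

The next lemma lets relative noise enter through gradient norms rather than their squares.

**Lemma 2.** Let $Z_1,\dots,Z_j$ be vector martingale differences. Suppose that the conditional second moment of $Z_i$ is at most $(P_i+Q_i)^2$, where $P_i,Q_i\ge0$ are determined by the past. Then
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le1+\sum_i\mathbb E\big[P_i^2/2+Q_i\big].$$

*Proof.* Let $\phi_i=(1+\|Z_1+\dots+Z_i\|^2)^{1/2}\ge1$. By Jensen's inequality, the conditional mean of $\phi_i$ is at most
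$$\big(\phi_{i-1}^2+(P_i+Q_i)^2\big)^{1/2}\le\big(\phi_{i-1}^2+P_i^2\big)^{1/2}+Q_i\le\phi_{i-1}+P_i^2/2+Q_i .$$
Take expectations and sum over $i$. ∎

For $k\ge1$, let $G_k:=G(a_k)$ and $B_k:=3+\|m_k-\nabla F(a_k)\|$. By convention, $G_0:=0$ and $B_0:=3$. Put
$$\mathcal G:=\sum_{k=1}^K\mathbb EG_k,\qquad\mathcal B:=\sum_{k=0}^{K-1}\mathbb EB_k .$$
Let $\mathbb E_t$ denote expectation conditional on everything that precedes the sample set of $g_t$.

**Lemma 3.** For $t\in I_k$, write $g_t=\nabla F(y_t)+b_t+\xi_t$, where $\xi_t=g_t-\mathbb E_tg_t$. Then
$$\|b_t\|\le B_{k-1},\qquad(\mathbb E_t\|\xi_t\|^2)^{1/2}\le\theta\big(13\sqrt T+G(y_t)+G_{k-1}\big). \tag{7}$$
Furthermore, $\mathcal B\le6K+\mathcal G/8$.

*Proof.* By (5), each sampled vector averaged in $g_t$ is within distance 3 of its exact counterpart. That counterpart is $\nabla f(y_t,\zeta)$ if $k=1$, and $\nabla f(y_t,\zeta)-\nabla f(a_{k-1},\zeta)$ if $k>1$. This gives the bound on $b_t$.

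The standard deviation of one sampled vector is at most $4\sqrt n+\sqrt\beta\,G(y_t)$ if $k=1$, by (4). It is at most $13\ell+\sqrt\beta(G(y_t)+G_{k-1})$ if $k>1$, by Lemma 1 and (6). Division by $\sqrt{|S|}$ gives (7).

Now split the indices $k$ into groups $\mathcal E$ of at most $R$ consecutive values, each beginning with a reset of $m_k$. By (5), replacing finite differences by sample gradients changes $m_k$ by at most $(2R-1)/(2R)\le1$. After this replacement, $m_k-\nabla F(a_k)$ is a sum of martingale differences.

The reset at index $j$ has conditional standard deviation at most $\theta(1+G_j/r)$, by (4) and $r\le\sqrt{n/\beta}$. By Lemma 1, an update at index $j$ has conditional standard deviation at most
$$\theta\big(10/\sqrt r+(G_j+G_{j-1})/r\big).$$
A group contains at most $R-1\le r$ updates. For $k\in\mathcal E$, Lemma 2 therefore gives
$$\mathbb EB_k\le5+\frac{101\theta^2}2+\frac{2\theta}r\sum_{j\in\mathcal E}\mathbb EG_j .$$
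Sum over $k$, using $R\le2r$ and $4\theta=1/8$. ∎

We next record the descent produced by one step. The projection can be written as $v_{t-1}-\delta^2g_t=(1+\lambda_t)v_t$, where $\lambda_t\ge0$, and $\lambda_t=0$ unless $\|v_t\|=\delta$. Put $w_t:=v_t-v_{t-1}$ and $\omega_t:=\|w_t\|/\delta\le2$. Then
$$\delta^2g_t=-w_t-\lambda_tv_t. \tag{8}$$
With $H_t:=\nabla^2F(y_t)$, define
$$V_t:=F(x_t)+\frac{\|v_t\|^2}{2\delta^2}-\frac14v_t^TH_{t+1}v_t .$$
We have $V_0=F(0)$. Since $\kappa\delta^2\le1$, we also have $V_t\ge\inf F$.

**Lemma 4.** For every $t$,
$$V_t-V_{t-1}\le-\omega_t^2/4-\lambda_t-(b_t+\xi_t)^Tv_t+2\delta^3 .$$

*Proof.* Expand $F$ about $y_t$, using $x_t-y_t=v_t-v_{t-1}/2$ and $x_{t-1}-y_t=-v_{t-1}/2$. The two cubic remainders total at most $7\delta^3/12$. Thus
$$F(x_t)-F(x_{t-1})\le\nabla F(y_t)^Tv_t+\tfrac14\big(v_t^TH_tv_t-v_{t-1}^TH_tv_{t-1}+w_t^TH_tw_t\big)+\tfrac7{12}\delta^3 .$$
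By (8),
$$g_t^Tv_t=-\frac{\|v_t\|^2-\|v_{t-1}\|^2}{2\delta^2}-\frac{\omega_t^2}2-\lambda_t .$$
Finally, $w_t^TH_tw_t\le\omega_t^2$ and $v_t^T(H_t-H_{t+1})v_t\le2\delta^3$. Adding these relations proves the claim. ∎

**Theorem 1 (Sublinear Convergence).** Under Assumptions 1–3, Algorithm 1 satisfies
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(a_k)\|\le\frac{2D}K+52 .$$

*Proof.* Set
$$\bar\omega_t=(\mathbb E_t\omega_t^2)^{1/2},\qquad\bar\lambda_t=\mathbb E_t\lambda_t,\qquad\Omega=\sum_t\mathbb E\omega_t^2,\qquad\Lambda=\sum_t\mathbb E\lambda_t .$$
Equation (8) gives $\delta\|g_t\|\le\omega_t+\lambda_t$. For $t\in I_k$, it follows that
$$\delta G(y_t)=\delta\|\mathbb E_tg_t-b_t\|\le\bar\omega_t+\bar\lambda_t+\delta B_{k-1}.$$
Inserting this in (7), we obtain
$$\delta(\mathbb E_t\|\xi_t\|^2)^{1/2}\le\theta(P_t+Q_t),\qquad P_t:=13\sqrt\delta+\bar\omega_t,\qquad Q_t:=\bar\lambda_t+\delta(B_{k-1}+G_{k-1}). \tag{9}$$
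These quantities satisfy
$$\sum_t\mathbb EP_t^2\le338K+2\Omega,\qquad\sum_t\mathbb EQ_t\le\Lambda+\mathcal B+\mathcal G .$$

*Energy bound.* We have $\mathbb E_t[\xi_t^Tv_t]=\mathbb E_t[\xi_t^Tw_t]$ and $\bar\omega_t\le\min\{2,P_t\}$. By (9),
$$-\mathbb E_t[(b_t+\xi_t)^Tv_t]\le\delta B_{k-1}+\theta P_t^2+2\theta Q_t .$$
Summing Lemma 4 over $t\le KT$ yields
$$\Omega/4+\Lambda\le D+2K+\mathcal B+\theta(338K+2\Omega)+2\theta(\Lambda+\mathcal B+\mathcal G).$$
With $\theta=1/32$ and Lemma 3, this becomes
$$\tfrac3{16}\Omega+\tfrac{15}{16}\Lambda\le D+19K+\tfrac15\mathcal G. \tag{10}$$

*Gradient bound.* By (6) and Taylor's theorem, $\nabla F(a_k)$ is within $1/2$ of $\delta\sum_{t\in I_k}\nabla F(y_t)$. The vectors $w_t$ in (8) telescope over $I_k$, so
$$G_k\le\frac12+2+\sum_{t\in I_k}\lambda_t+B_{k-1}+\Big\|\delta\sum_{t\in I_k}\xi_t\Big\| .$$
Apply Lemma 2 with (9), and sum over $k$:
$$\mathcal G\le\tfrac72K+\Lambda+\mathcal B+\theta^2(169K+\Omega)+\theta(\Lambda+\mathcal B+\mathcal G).$$
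The terms in $\Lambda$ and $\Omega$ total at most $1.1$ times the left side of (10). Using Lemma 3 once more gives $\mathcal G\le1.1D+31K+0.4\,\mathcal G$, which implies the theorem. ∎

### 3.2 Complexity Results

We return to the original scale.

**Definition 1.** A random point $\hat x$ is $\epsilon$-accurate if $\|\nabla F(\hat x)\|^2\le\epsilon$ with probability at least $1-p$.

**Theorem 2 (Complexity Results).** Let Assumptions 1–3 hold, with $d\ge1$, $\epsilon\le\epsilon_0$ and $p\in(0,1)$. Put $l_p=\log(2/p)$. An $\epsilon$-accurate point can be computed with deterministic budgets of
$$K_\epsilon\le C\,l_p\,\frac{\Delta L_F^{1/2}M^{1/4}}{\epsilon^{7/8}}\quad\text{iterations and}\quad W_\epsilon\le Cd\Big[l_p\frac{\Delta L_*\sigma}{\epsilon^{3/2}}+l_p^2\frac{\sigma^2}\epsilon+\beta K_\epsilon\Big]\quad\text{evaluations.}$$

*Proof.* Run Algorithm 1 with $K=\lceil D\rceil$. The run has $KT\le4D\sqrt\kappa$ iterations. Since $\ell^2\le n/r=\sqrt n\,\ell$, it draws
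$$\mathcal O\big(n+K\beta T+K\sqrt n\,\ell\big)$$
samples, and each sample costs at most $4d$ evaluations. From $n\eta^2\le\sigma^2$ we get
$$D\sqrt n\,\ell\le\Delta L_*\sigma\eta^{-3},\qquad D\sqrt\kappa=\Delta L_F^{1/2}M^{1/4}\eta^{-7/4}.$$

By Theorem 1 and Markov's inequality, the output has normalized gradient norm at most 108 with probability at least $1/2$. Among $j_p=\lceil\log_2(2/p)\rceil$ independent runs, some output has this property with probability at least $1-p/2$.

For each output $x$, consider $Y=\|g_S(x)\|$ with $|S|=\lceil16n\rceil$. By (4), (5) and Chebyshev's inequality,
$$G(x)/2-1\le Y\le3G(x)/2+1$$
with probability at least $3/4$. Take the median of an odd number of independent copies of $Y$, at least $8\log(2j_p/p)$ of them. By Hoeffding's inequality, all $j_p$ medians satisfy their bounds with probability at least $1-p/2$.

On both events, the output with the smallest median has $G(x)\le328$. Its original gradient norm is at most $328\eta<\sqrt\epsilon$. The selection costs $\mathcal O(dn\,l_p^2)$ evaluations. ∎

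The number of sequential stages can be lowered further. A *round* is a collection of evaluations whose points and indices are all chosen before any of their values is seen.

**Corollary 1.** Under the conditions of Theorem 2, an $\epsilon$-accurate point can be computed in $\mathcal O(\Delta\sqrt M\,\epsilon^{-3/4})$ rounds. With the other constants fixed, this costs $\mathcal O(l_p\,d^2\epsilon^{-5/4})$ evaluations in addition to $W_\epsilon$.

*Proof.* Work in the normalized problem. Let $\hat H(a,\zeta)$ be obtained by applying central differences twice, both times with radius $\mu=1/(2d)$. Each column has error at most $\mu/2+\sqrt d\mu/6$, so $\|\hat H(a,\zeta)-\nabla^2f(a,\zeta)\|\le1/2$.

In step 1 of Algorithm 1, replace $g_{\{\zeta\}}(y_t)$ by
$$g_{\{\zeta\}}(a_{k-1})+\hat H(a_{k-1},\zeta)(y_t-a_{k-1}).$$
By (5) and (6), each sampled vector is still within distance 3 of its exact counterpart. The proof of (7) used nothing else about the finite differences, so Theorem 1 remains valid.

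All evaluations for block $k$, including those for $m_{k-1}$, are now determined once $a_{k-1}$ is known. Executing the $j_p$ runs in parallel gives $K+1$ rounds in total. The extra cost is $\mathcal O(l_pd^2[n+K(\beta T+\ell^2)])$, and $\ell^2\le\sqrt{\beta n}=\mathcal O(\epsilon^{-1/2})$. ∎

Table 1 compares the bounds as the noise level varies. Theorem 2 has a strictly smaller exponent than each earlier bound in the table for $0<a<7/8$. For $a=0$, it improves the leading coefficient of [4, 5] by the factor $L_f/L_*$, which can be arbitrarily large.

**Table 1.** Sample complexity for $\beta_1=0$ and $\beta_2=\epsilon^a$, $0\le a\le1$, with the other constants fixed. First-order methods are implemented with (1).

| Result | Evaluations |
|---|---|
| Adaptive sampling [1] | $\mathcal O(d\,\epsilon^{-(2-a)})$ |
| Recursive estimators [4, 5] | $\mathcal O(d\,\epsilon^{-(3/2-a/2)})$ |
| Double optimism [10] | $\mathcal O(d\,\epsilon^{-\max\{7/4-a,\ 7/8\}})$ |
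| Theorem 2 | $\mathcal O(d\,\epsilon^{-\max\{3/2-3a/4,\ 7/8\}})$ |
| Theorem 3 (large $d$) | $\Omega(d\,\epsilon^{-(3/2-3a/4)})$ |

### 3.3 Optimality Results

In this subsection a method may be randomized, may query any points, may revisit any sample, and may return a point that it never queried. We take $L_F=L_f$.

**Theorem 3 (Lower Bound).** There are absolute constants $c,C>0$ with the following property. Suppose that
$$\beta_1+\frac{\beta_2}\epsilon\ge1,\qquad\bar J:=\frac{\Delta L_*}{\sigma\sqrt\epsilon}\ge C,\qquad d\ge C\bar J\log\frac{\bar J\sigma^2}\epsilon .$$
For every method that uses at most $c\,d\Delta L_*\sigma\epsilon^{-3/2}$ evaluations, there is a problem satisfying Assumptions 1 and 2 on which its output has $\|\nabla F\|^2>\epsilon$ with probability at least $3/4$.

We first describe the instance at unit scale. It has $J$ stages. Put $n=\sigma^2/\epsilon$, $q=\lfloor d/(2J)\rfloor$ and $m=d-Jq\ge d/2$. The variables are $x\in\mathbb R^m$ and $y=(y_1,\dots,y_J)$ with $y_k\in\mathbb R^q$.

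The hidden data are unit vectors $v_1,\dots,v_J\in\mathbb R^q$ and a symmetric $m\times m$ matrix $B$. Let $u_0=e_1$. For $k\ge1$, let $b_k$ be the component of $\sqrt2\,Bu_{k-1}$ orthogonal to $u_0,\dots,u_{k-1}$, and let $u_k=b_k/\|b_k\|$. We call $B$ *admissible* if $\|B\|\le2\sqrt m$ and $\|b_k\|^2\ge m/2$ for all $k\le J$.

Fix a smooth function $\Gamma$ that equals 0 on $(-\infty,1]$, equals 1 on $[2,\infty)$, and has $\Gamma'>0$ on $(1,2)$. Define
$$\chi_R(x)=1-\Gamma(\|x\|/R),\qquad\varphi(t)=\int_0^t\big(1-\Gamma(|s|)\big)\,ds,$$
$$C_1=2+2\sup\Gamma',\qquad\tau=\frac1{16C_1}\le\frac1{64},\qquad\varrho=4C_1,\qquad R=\varrho\sqrt\beta,\qquad\lambda=\sqrt{n/\beta}\ge1 .$$

The progress of stage $k$ is measured by
$$s_k=1-\Gamma(8\|y_k-v_k\|),\qquad U_k=1-\Gamma(1+4\|y_k-v_k\|^2),$$
with $s_0=1$. These determine a moving center $z(y)$ through
$$z_0=u_0,\qquad z_k=\cos\big(\tfrac\pi2s_k\big)z_{k-1}+\sin\big(\tfrac\pi2s_k\big)u_k\quad(1\le k<J),\qquad z=\cos\big(\tfrac\pi2s_J\big)z_{J-1}.$$
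The stages are linked by
$$\Psi(x,y)=\chi_\varrho(x)\sum_{k=1}^Js_{k-1}\,\Gamma(8u_k^Tx/\tau)\,\varphi(v_k^Ty_k).$$
For a symmetric matrix $Z$ and constants $\mu,A,\omega>0$, set
$$\begin{aligned}\Phi_Z(x,y)={}&\tfrac12\|x\|^2\big(1+\lambda\Gamma(\|x\|/\varrho)\big)-\frac{\tau\chi_R(x)}{2\sqrt m}\,x^T(B+\omega Z)x\\&-\chi_\varrho(x)\,z(y)^Tx-\mu\Psi(x,y)+\sum_{k=1}^J\Big(\frac\mu2\|y_k\|^2-AU_k\Big),\end{aligned}$$
and write $\Phi=\Phi_0$.

When the center is $u_j$, the matrix $B$ pulls the minimizer in $x$ toward $u_{j+1}$. Reaching this direction exposes $v_{j+1}$, and moving $y_{j+1}$ to $v_{j+1}$ advances the center. The next two lemmas, proved in the appendix, make this precise.

**Lemma 5.** There are absolute constants $\mu,A>0$ and $c_0\in(0,1]$ such that the following hold whenever $B$ is admissible, $\|Z\|\le2\sqrt m$ and $0<\omega\le\sqrt n$.

(a) $\Phi(0)-\inf\Phi\le CJ$, $\ \|\nabla^2\Phi_Z\|\le C\sqrt n$, and $\|\nabla^3\Phi_Z\|\le C\sqrt{n/\beta}$.

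(b) $\|\nabla\Phi_Z-\nabla\Phi\|\le\omega\|x\|/16$, and this difference vanishes for $\|x\|>2R$.

(c) If $\|y_J-v_J\|\ge1/8$, then $\|\nabla\Phi\|\ge c_0$.

(d) $\|\nabla\Phi\|\ge c_0\|x\|/\varrho$ everywhere, and $\|\nabla\Phi\|\ge\lambda\|x\|$ for $\|x\|\ge2\varrho$.

Let $Z$ now be a standard Gaussian vector in the space of symmetric matrices with the trace inner product. The sample is $\zeta=Z\,\mathbf 1\{\|Z\|\le2\sqrt m\}$. Its law is symmetric, so $\mathbb E\Phi_\zeta=\Phi$.

**Lemma 6.** There is an absolute constant $\gamma>0$ with the following property. Let $N\le\gamma\omega^2mJ$, $J\le m/4$ and $q\ge C\log(2(N+1)J)$. For every method that makes at most $N$ evaluations of $\Phi_\zeta$, there are an admissible $B$ and unit vectors $v_k$ for which the output satisfies $\|y_J-v_J\|\ge1/2$ with probability at least $3/4$.

*Proof of Theorem 3.* Choose
$$\omega=c_0\sqrt n/\varrho,\qquad a=2\sqrt\epsilon/c_0,\qquad h=C_2\sigma/L_*,\qquad f(w,\zeta)=ah\,\Phi_\zeta(w/h),$$
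with initial point 0.

*Smoothness and gap.* By Lemma 5(a), the second and third derivatives of $f$ are bounded by $C\sigma/h$ and $C\sigma/(\sqrt\beta h^2)$. We have $L_*\le L_f$ and $L_*^2\le M\sigma\sqrt\beta$. For a large absolute $C_2$, the two bounds are therefore at most $L_f$ and $M$. The gap is at most $CJah$, which is at most $\Delta$ for $J=\lfloor c_1\bar J\rfloor$ with $c_1$ small.

*Variance.* By Lemma 5(b), Assumption 2 follows once we show
$$\frac{\omega^2\|x\|^2}{256}\le\beta_1\|\nabla\Phi\|^2+\frac{c_0^2\beta_2}{4\epsilon}\qquad\text{for }\|x\|\le2R. \tag{11}$$
The hypothesis on the noise gives $\beta_1+\beta_2/\epsilon\ge n/2$. If $\|x\|\le4\varrho$, Lemma 5(d) shows that the right side of (11) is at least
$$\Big(\beta_1+\frac{\beta_2}\epsilon\Big)\frac{c_0^2\|x\|^2}{64\varrho^2}\ge\frac{\omega^2\|x\|^2}{128}.$$
If $4\varrho<\|x\|\le2R$, then $\beta>4$, so $\beta_1\ge\beta/2$. The right side is then at least $\beta_1\lambda^2\|x\|^2\ge n\|x\|^2/2$. This proves (11).

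*Number of evaluations.* Take $N=\lfloor\gamma\omega^2mJ\rfloor$, which is of order $d\,n\bar J=d\Delta L_*\sigma\epsilon^{-3/2}$. Since
$$\log(2(N+1)J)\le\log(d/J)+C\log(n\bar J),$$
the hypothesis on $d$ implies the conditions of Lemma 6. By that lemma and Lemma 5(c), the output has $\|\nabla F\|\ge ac_0=2\sqrt\epsilon$ with probability at least $3/4$. ∎

**Corollary 2.** Fix $\Delta,L_f,M,\beta_2>0$, $\beta_1\ge0$ and $p=1/3$. For all sufficiently small $\epsilon$ and all $d\ge C'\epsilon^{-1/2}\log(1/\epsilon)$, the minimax number of evaluations is
$$\Theta\Big(d\,\Delta\sqrt{\beta_2}\,\min\big\{L_f,\ ((1+\beta_1)\beta_2)^{1/4}\sqrt M\big\}\,\epsilon^{-3/2}\Big).$$
The constant $C'$ and the threshold for $\epsilon$ depend on the fixed parameters. The constants in $\Theta$ are absolute.

*Proof.* For small $\epsilon$ we have $\beta_2\le\sigma^2\le2\beta_2$, and the first term of (3) dominates the others. Also, $\bar J$ is of order $\epsilon^{-1/2}$. Apply Theorems 2 and 3. ∎

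## 4 Final Remarks

Under the assumptions of [1], the iteration bound improves from $\epsilon^{-1}$ to $\epsilon^{-7/8}$. In high dimension, the leading term of the sample complexity is now determined in all parameters. When the gradient Lipschitz constant is large, this term does not depend on it.

Two questions remain open. First, the last term of (3) is not matched by our lower bound. For $\beta_2=0$ and $\beta_1\ge1$, Theorems 2 and 3 give $\mathcal O(d\beta\epsilon^{-7/8})$ and $\Omega(d\beta\epsilon^{-3/4})$. Without noise, methods that reuse curvature information improve this term in low dimension [19]. Second, Theorem 3 needs $d$ to grow with $1/\epsilon$, and we do not know whether the factor $\beta^{1/4}$ persists in fixed dimension. Our results are worst-case guarantees, and we have not tested the method numerically.

## A Appendix

### A.1 Geometry of the Hard Instance (Lemma 5)

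**Derivative bounds.** Each $s_k$ and $U_k$ has derivatives of order at most three bounded by $C$, and depends only on $y_k$. Hence the map $y\mapsto(s_1,\dots,s_J)$ has derivatives of orders one to three bounded by $C$. The same holds for the second and third derivatives of $\sum_kU_k$.

For real $s$ we have $\|z\|\le1$, because the $u_k$ are orthonormal. The map $s\mapsto z$ is entire. The identity $|\cos w|^2+|\sin w|^2=\cosh(2\operatorname{Im}w)$ gives, for complex $s$,
$$\|z\|^2\le\prod_k\cosh(\pi\operatorname{Im}s_k)\le\exp\big(\pi^2\|\operatorname{Im}s\|^2/2\big).$$
Cauchy's estimates along lines and polarization then bound its first three derivatives at real points, independently of $J$. Thus $\chi_\varrho(x)z(y)^Tx$ has derivatives of order at most three bounded by $C$.

If $\|x\|\le2\varrho$, at most $(16\varrho/\tau)^2$ indices satisfy $u_k^Tx\ge\tau/8$. All other terms of $\Psi$ vanish near $(x,y)$. So $\Psi$ and its first three derivatives are bounded by $C$. Fix an absolute $\mu\in(0,1]$ such that
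$$\mu\|\nabla\Psi\|\le\tau/16. \tag{12}$$

On the shell $1/8\le\|y_k-v_k\|\le1/4$, the norm $\|\nabla U_k\|$ is bounded below by an absolute constant. The other contributions to $\nabla_{y_k}\Phi$ are bounded there. Fix an absolute $A$ such that
$$\|\nabla_{y_k}\Phi\|\ge1\quad\text{whenever }1/8\le\|y_k-v_k\|\le1/4. \tag{13}$$

For a symmetric $E$ with $\|E\|\le2$, the function $\frac12\chi_R(x)x^TEx$ vanishes for $\|x\|\ge2R$ and has gradient norm at most $C_1\|x\|$. This proves (b). By scaling, its second and third derivatives are bounded by $C$ and $C/R$. The term containing $\lambda$ has second and third derivatives bounded by $C\lambda$. Altogether,
$$\|\nabla^2\Phi_Z\|\le C(1+\lambda+\omega),\qquad\|\nabla^3\Phi_Z\|\le C(1+\lambda+\omega/\sqrt\beta).$$
Also $\Phi(0)=0$ and $\Phi\ge-C-AJ$. This proves (a).

**Large $x$.** Let $\|x\|\ge\varrho$. The term containing $B$ has gradient norm at most $\|x\|/16$. The terms containing $z$ and $\Psi$ have $x$-gradients of total norm at most $C_1\le\|x\|/4$. Taking the radial derivative gives
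$$\|\nabla_x\Phi\|\ge\|x\|\big(\tfrac12+\lambda\Gamma(\|x\|/\varrho)\big). \tag{14}$$

**Proof of (c).** Put $c_0=\min\{\tau/16,\mu/8\}$. By (13) and (14), we may assume that $\|x\|<\varrho$ and that no $y_k$ lies in its shell. Every $s_k$ is then locally constant and equal to 0 or 1, and $s_J=0$.

Let $j<J$ be the largest index with $s_j=1$. Then $z=u_j$. We may also assume that $\|\nabla_x\Phi\|\le\tau/16$. With $\tilde B=B/\sqrt m$, inequality (12) gives
$$x-u_j=\tau\tilde Bu_j+\tau\tilde B(x-u_j)+e,\qquad\|e\|\le\tau/8 .$$
It follows that $\|x-u_j\|\le3\tau$. Since $u_{j+1}^T\tilde Bu_j=\|b_{j+1}\|/\sqrt{2m}\ge1/2$, we obtain
$$u_{j+1}^Tx\ge\tau/2-6\tau^2-\tau/8\ge\tau/4 .$$
Therefore $\Gamma(8u_{j+1}^Tx/\tau)=1$.

Write $y'=y_{j+1}$, $v=v_{j+1}$ and $t=v^Ty'$. We have $\|y'-v\|>1/4$. The term $-AU_{j+1}$ is nondecreasing in $\|y'-v\|$, so
$$(y'-v)^T\nabla_{y'}\Phi\ge\mu\big(\|y'-v\|^2+(1-\varphi'(t))(t-1)\big)\ge\tfrac\mu2\|y'-v\|^2 .$$
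For the last inequality, note that $(1-\varphi'(t))(t-1)\ge0$ when $t\ge-1$. When $t<-1$, this product is at least $-(1-t)\ge-(1-t)^2/2\ge-\|y'-v\|^2/2$. We conclude that $\|\nabla_{y'}\Phi\|\ge\mu/8$.

**Proof of (d).** By (14) and (c), only the case $\|x\|<\varrho$ and $\|y_J-v_J\|<1/8$ remains. Here $z=0$. The vector $\mu\nabla_x\Psi$ vanishes for $\|x\|\le\tau/8$, so (12) bounds its norm by $\|x\|/2$. Hence
$$\|\nabla_x\Phi\|\ge(1-2\tau-\tfrac12)\|x\|\ge\|x\|/4\ge c_0\|x\|/\varrho .\qquad∎$$

### A.2 Information Carried by the Evaluations (Lemma 6)

We use three standard facts.

- A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. Each one-sided deviation from its mean by $t$ has probability at most $e^{-t^2/2}$ [20].
- A standard Gaussian symmetric $m\times m$ matrix, in our normalization, has expected largest eigenvalue at most $\sqrt{2m}$ [21]. Its norm therefore exceeds $2\sqrt m$ with probability at most $2e^{-cm}$.
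- If $v$ is uniform on the unit sphere of $\mathbb R^q$ and $e$ is a unit vector, then $\mathbb P(v^Te\ge\sqrt3/2)\le e^{-3q/8}$ [22].

Put $\gamma=\tau^2/(2560\varrho^2)$. Draw $B,Z_1,Z_2,\dots$ as independent standard Gaussian symmetric matrices, and draw the $v_k$ independently and uniformly. Condition on the internal randomness of the method. After relabeling, it uses only sample indices in $\{1,\dots,N\}$.

**Orthogonal stages.** Define
$$\mathcal V_k=\{u_{k-1}w^T+wu_{k-1}^T:\ w\perp u_0,\dots,u_{k-1}\}.$$
These spaces are mutually orthogonal, because every matrix in $\mathcal V_l$ with $l>k$ annihilates $u_{k-1}$. The map $w\mapsto(u_{k-1}w^T+wu_{k-1}^T)/\sqrt2$ is an isometry, and it sends $b_k$ to the projection of $B$ onto $\mathcal V_k$.

The space $\mathcal V_k$ is determined by $b_1,\dots,b_{k-1}$. Given these vectors, $b_k$ is thus standard Gaussian in $m-k$ dimensions. Let $\mathcal A$ be the event that
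$$\|B\|\le2\sqrt m\quad\text{and}\quad\big|\|b_k\|^2-(m-k)\big|\le\gamma m\ \text{ for all }k\le J .$$
Then $\mathbb P(\mathcal A^c)\le CJe^{-cm}$, and $B$ is admissible on $\mathcal A$.

**An auxiliary oracle.** We maintain a stage counter $j$, a positive semidefinite operator $\mathcal I$ on symmetric matrices, and a record. Initially $j=0$ and $\mathcal I=0$. The record always contains $b_k$ and $v_k$ for $k\le j$. A query $(x,y)$ with sample index $i$ is processed as follows.

1. Take the component of $xx^T$ orthogonal to all matrices $x'x'^T$ from earlier queries with index $i$. Normalize it to a unit matrix $X$, or put $X=0$ if it vanishes. Record $\langle B+\omega Z_i,X\rangle$ and add $\omega^{-2}X\otimes X$ to $\mathcal I$. The record now determines $x^T(B+\omega Z_i)x$.

2. Return the formula for $\Phi_{Z_i}(x,y)$ with $s_k$, $U_k$ and the $k$th term of $\Psi$ set to zero for all $k>j$. This value is a function of the record.

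3. While the trace of $\mathcal I$ on $\mathcal V_{j+1}$ exceeds $\gamma m$, increase $j$ by one and record $b_j$ and $v_j$.

The operator $\mathcal I$ only increases, and $\operatorname{tr}\mathcal I\le N/\omega^2\le\gamma mJ$. Because the spaces $\mathcal V_k$ are orthogonal, $j<J$ at all times. Whenever the method chooses a point, the trace of $\mathcal I$ on $\mathcal V_{j+1}$ is at most $\gamma m$.

**The conditional law.** The nonzero matrices $X$ used with one index $i$ are orthonormal, and each is determined by the earlier record. Hence each new value $\langle Z_i,X\rangle$ is standard normal, independently of $B$, the $v_k$ and that record.

An observation $Y$ in step 1 therefore multiplies the conditional density of $B$ by $\exp(-(Y-\langle B,X\rangle)^2/(2\omega^2))$. Step 3 conditions on a linear projection of $B$ that is chosen from the record.

By induction, $B$ is conditionally Gaussian. Its covariance on $(\mathcal V_1\oplus\dots\oplus\mathcal V_j)^\perp$ is $(I+\mathcal I')^{-1}$, where $\mathcal I'$ is the compression of $\mathcal I$ to that space. We have $I-\mathcal I'\preceq(I+\mathcal I')^{-1}\preceq I$. So, when a point is chosen, $b_{j+1}$ is conditionally Gaussian with a covariance $\Sigma$ satisfying
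$$\Sigma\preceq I,\qquad\operatorname{tr}\Sigma\ge m'-\gamma m,\qquad m':=m-j-1. \tag{15}$$
The vectors $v_k$ with $k>j$ remain uniform.

**Exceptional points.** Call a query or the output *exceptional* if, for the current $j$, one of the following holds:

(i) $\|y_k-v_k\|<1/2$ for some $k>j$;

(ii) $\|x\|<2\varrho$ and $u_{j+1}^Tx>\tau/8$.

At any other point, $s_k=U_k=0$ for $k>j$, and all terms of $\Psi$ with $k>j$ vanish. The auxiliary reply then equals the true reply, provided that $\|Z_i\|\le2\sqrt m$.

The inequality in (i) forces $v_k^Ty_k>\frac{\sqrt3}2\|y_k\|$. For one point, (i) therefore has probability at most $Je^{-3q/8}$.

For (ii), we may assume $x\ne0$. Put $\hat x=x/\|x\|$, and let $b'$ be the component of $b_{j+1}$ orthogonal to $\hat x$. By (15), conditionally on the record, $\|b'\|$ is a 1-Lipschitz function of a standard Gaussian vector and
$$(\mathbb E\|b'\|)^2\ge\mathbb E\|b'\|^2-1\ge m'-\gamma m-2 .$$
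Except with probability $e^{-\gamma^2m/2}$, we have $\|b'\|\ge\sqrt{m'-\gamma m-2}-\gamma\sqrt m$, and hence $\|b'\|^2\ge m'-3\gamma m-2$. If $\mathcal A$ also holds, then
$$(\hat x^Tb_{j+1})^2=\|b_{j+1}\|^2-\|b'\|^2\le4\gamma m+2\le5\gamma m .$$
The last step uses $m\ge q\ge C$. Since $\|b_{j+1}\|^2\ge m/2$, it follows that
$$|u_{j+1}^T\hat x|\le\sqrt{10\gamma}=\frac\tau{16\varrho},$$
which excludes (ii).

**Conclusion.** Take a union bound over the $N+1$ points and the $N$ samples. Except with probability $C(N+1)Je^{-cq}\le1/4$, the event $\mathcal A$ holds, no sample is truncated, and no point is exceptional. In that case the true and auxiliary runs coincide. Since $j<J$, the output satisfies $\|y_J-v_J\|\ge1/2$.

Averaging over the internal randomness of the method, and then over $(B,v_1,\dots,v_J)$ conditional on $\mathcal A$, yields a fixed instance with the stated property. ∎
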